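# Convergence or Arbitrary Dynamics in Games Played by Best Responders and a Payoff-Blind Minority

Claude

*Autonomous unpublished manuscript*

Suppose that most agents best respond to a large sample of past play, while a minority ignores payoffs and follows a smooth rule based on the popularity of the actions. For a small minority we find exactly which rules preserve convergence. If the steady-state share of an action that no best responder uses does not depend on what the best responders do use, learning approaches the rest points in every potential game and every contractive game. Otherwise every smooth flow pointing into a ball is reproduced, on a globally attracting manifold, in some game with a strictly concave potential. In one such game learning cycles with probability one. These games depend on the rule and the size of the minority. For conformists and nonconformists with a fixed sample size of at least three, we determine all mixtures, small or large, that converge in every potential game. *Journal of Economic Literature* Classification Numbers: C62, C73, D83.

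*Key Words:* heterogeneous populations; best response dynamics; conformism; potential games; stochastic approximation.

## 1. INTRODUCTION

Best response learning converges in two large classes of games: potential games (Monderer and Shapley, 1996; Benaïm et al., 2005) and contractive games, which include two-person zero-sum games (Hofbauer and Sandholm, 2009). Kaniovski, Kryazhimskii, and Young (2000), hereafter KKY, asked what becomes of convergence when some agents merely follow or avoid the crowd. In $2\times2$ games they found that coordination is undisturbed, while conformists can set off cycles around a unique mixed equilibrium.

We take up their question for any number of actions and populations and for any smooth payoff-blind rule. When the minority is small, the answer turns on one static property, which we call a *spillover*. Without a spillover, both convergence theorems survive. With one, even a strictly concave potential is compatible with arbitrary dynamics, including chaos. A spillover needs three actions, so it cannot be seen in $2\times2$ games. With three or more actions nonconformists always create one, whereas a small share of conformists does not.

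Earlier convergence theorems for mixtures of rules in general potential games require every rule to move toward higher payoffs (Sandholm, 2010; Zusai, 2018; Hankins et al., 2025). Binmore and Samuelson (1999) showed that small perturbations can govern the motion along components of equilibria. Aghaeeyan and Ramazi (2026) treat conformists, nonconformists, and imitators with two actions. Closest to our model, Vyas et al. (2026) prove convergence in one population with two actions. They also find cycles with three actions when crowd avoiders mix with rational types, one of which has cyclic preferences. Arbitrary dynamics are known for competing species (Smale, 1976) and, approximately, for the replicator dynamic in unrestricted matrix games (Andrade et al., 2021). Here they occur in games where best responders alone converge globally to a unique equilibrium.

Section 2 sets out the model, and Section 3 follows a cycling path in a $3\times2$ game. The results are stated in Section 4. Section 5 gives the main arguments, and the Appendix completes the proofs.

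## 2. THE LEARNING MODEL

Suppose that authors choose among three file formats, the third of which is obsolete. If all best responders use format 1, nonconformists divide between formats 2 and 3. If the best responders split between 1 and 2, the nonconformists crowd onto 3. The use of the obsolete format therefore depends on a choice that best responders make without regard to it. Publishers, who bear the cost of that format, react in turn. We shall see that this can defeat learning even when all interests coincide.

In general there are $N$ populations with $n\ge2$ actions each. Let $\Delta$ be the simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$, and let $\mathcal X=\Delta^N$. "Smooth" means $C^\infty$ on a neighborhood of the domain, and norms are Euclidean. A *game* is a smooth map $F$, where $F_i^p(x)$ is the payoff to action $i$ in population $p$ at the state $x\in\mathcal X$ (Sandholm, 2010).

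*Potential games* satisfy $F=\nabla\Phi$ for some function $\Phi$. Congestion games and games of common interest are examples.

*Contractive games* satisfy $(F(x)-F(y))\cdot(x-y)\le0$ on $\mathcal X$. A game with a concave potential belongs to both classes.

At time $t\ge t_0$ each population has a record of $t$ past actions, and $X^t\in\mathcal X$ lists their proportions. One new agent then acts in each population, independently of the others. Writing $\xi^{t+1}$ for their choices, we have

$$X^{t+1}=X^t+\frac{1}{t+1}\,(\xi^{t+1}-X^t).\tag{1}$$

With probability $1-\epsilon$, where $0<\epsilon<1$, the new agent in population $p$ is a *best responder*. She draws $s$ entries from each record, with replacement, obtains proportions $\hat X$, and takes the first action that maximizes $F^p(\hat X)$. With probability $\epsilon$ she draws her action from $c(x^p)$, where $x^p$ is the current state of her own population. The *social rule* $c:\Delta\to\Delta$ is any smooth map. Let $L$ bound the operator norms of $Dc$ and $D^2c$ on directions tangent to $\Delta$.

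A *sampling rule* chooses, possibly at random, on the basis of $r$ draws with replacement from the agent's own record. It is a polynomial in the state. The *conformist* rule $c^+$ picks a most frequent action in the sample. The *nonconformist* rule $c^-$ picks a least frequent one, unseen actions included. Both break ties uniformly. The mixture of KKY is $c=(1-\delta)c^++\delta c^-$. They take $r=s$, whereas we hold the social rule fixed as $s$ grows, except where stated.

We call a record *rich* if every action occurs in it. We write $X(\tau)$ for the piecewise linear path that passes through $X^t$ at time $\tau_t=\sum_{k=t_0+1}^t1/k$.

## 3. PATHS OF THE LEARNING PROCESS

Let $B^p(x)\subset\Delta$ be the set of mixed best responses of population $p$, and put

$$w(x)=\frac{x-\epsilon c(x)}{1-\epsilon},\qquad x\in\Delta .$$

This is the mix that the best responders would have to play to hold their population at $x$. Its coordinates sum to one but may be negative. For large $s$ the process follows the absolutely continuous solutions of

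$$\dot x^p=(1-\epsilon)\,[\,b^p-w(x^p)\,],\qquad b^p\in B^p(x).\tag{2}$$

The set of rest points is $E=\{x: w(x^p)\in B^p(x)\text{ for all }p\}$.

We say that the process *approaches* a set $Y$ if, for every $\eta>0$, all sufficiently large $s$, and every initial record, $\limsup_t\operatorname{dist}(X^t,Y)\le\eta$ with probability one. The tolerance $\eta$ allows for sampling error, as in Kaniovski and Young (1995).

To see what can go wrong, give Row three actions and Column two, and let all types use large samples. Let $\nu=\epsilon\delta$ be the share of nonconformists, and let both players receive

$$\begin{pmatrix}0&0.55\nu\\-k\alpha&0.55\nu+k(1-\alpha)\\-1&0.55\nu-2\end{pmatrix},\tag{3}$$

where $k>0$ is small and $\alpha$ is slightly below $1-\nu$. Iterated strict dominance removes row 3, column 1, and row 1, leaving the best outcome $(2,2)$.

Let $y$ be the share of column 2. Row prefers action 2 when $y>\alpha$, and Column prefers action 2 when $x_3<0.55\nu+kx_2$. As $y$ rises past $\alpha$, Row's best responders move from action 1 to action 2. Row's nonconformists then abandon action 2, so $x_3$ rises. This drives Column back to action 1, and Row follows. Once action 2 has faded from Row's record, the nonconformists take it up again. Then $x_3$ falls, and the circuit repeats. The following definition isolates the cause.

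**Definition.** The pair $(\epsilon,c)$ has a *spillover* if there are a state $\bar x\in\Delta$ and distinct actions $i,j,k$ such that

$$w_i(\bar x)=0,\qquad w_l(\bar x)>0\ \text{ for all } l\ne i,\qquad Dc_i(\bar x)(e_j-e_k)\ne0 .$$

Such a state is interior. Indeed $\bar x_l>0$ for $l\neq i$, and $\bar x_i=\epsilon c_i(\bar x)$ is positive because the derivative would vanish at a zero of $c_i$.

If $\epsilon L<1$, the map $x\mapsto(1-\epsilon)b+\epsilon c(x)$ is a contraction. Each mix $b$ of best responses then has a unique steady state $\varphi(b)=w^{-1}(b)$. In this case there is no spillover exactly when each $\varphi_i$ is constant on the face $b_i=0$ (Lemma 4).

## 4. THE MAIN RESULTS

**Theorem 1.** *Suppose that $(\epsilon,c)$ has no spillover.*

(a) *If $\epsilon L<1$, the process approaches $E$ in every potential game.*

(b) *If $\epsilon L\le1/5$, it approaches $E$ in every contractive game.*

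*In both cases there are numbers $a_i\in[0,\epsilon]$, independent of the game, such that $E$ consists of the states with $x_i^p\ge a_i$ for all $p,i$, and with equality whenever $i$ is not a best response.*

Thus the minority acts on the equilibria like fixed trembles. The next result shows how completely convergence fails in the remaining case. An *attractor* is a nonempty compact invariant set that uniformly attracts a neighborhood of itself.

**Theorem 2.** *Suppose that $(\epsilon,c)$ has a spillover. Let $f$ be any smooth vector field on $\mathbb R^N$ with $z\cdot f(z)<0$ for $|z|\ge1$. There are an $N$-population game with a strictly concave potential, a set $M\subset\mathcal X$, and an affine map $z(\cdot)$ taking $M$ diffeomorphically onto the closed unit ball, with the following properties.*

(a) *Every solution of (2) that starts in $M$ stays there and satisfies $\dot z=f(z)$. Solutions that start near $M$ enter it in bounded time. If $\epsilon L<1$, all solutions do.*

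(b) *Let $A\subset M$ correspond to an attractor of $f$, and let $\eta,T>0$. For all sufficiently large $s$ and a suitable initial record, with positive probability $X(\tau)$ eventually stays within $\eta$ of $A$, and each late segment of length $T$ lies within $\eta$ of a solution in $M$. If $c$ is a sampling rule, every rich record is suitable.*

Any compact invariant set of a smooth flow in $\mathbb R^N$, such as the Lorenz attractor, is covered after rescaling the field and changing it away from that set. Moreover, the failure of convergence can be made certain.

**Theorem 3.** *Suppose that $(\epsilon,c)$ has a spillover and $\epsilon L<1$. There is a two-population game with a strictly concave potential in which (2) has a closed orbit $C$, disjoint from $E$, with the following property. For every $\eta>0$, all sufficiently large $s$, and every initial record, the limit set of $X^t$ is within Hausdorff distance $\eta$ of $C$ with probability one.*

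*If some $c_i$ is nonconstant on the face $x_i=0$, then there is a spillover for all small $\epsilon$, and the diameter of $C$ can be kept bounded away from zero as $\epsilon\to0$.*

The games in Theorems 2 and 3 depend on $\epsilon$ and $c$. Their payoffs depend on the agent's own population, and they penalize one action heavily. We do not claim that one fixed game has large cycles for all $\epsilon$.

Theorems 1 and 3 together give the characterization.

**Corollary 1.** *If $\epsilon L\le1/5$, the following are equivalent:* (i) *there is no spillover;* (ii) *the process approaches $E$ in every potential game;* (iii) *it does so in every contractive game;* (iv) *it does so in every two-population game with a strictly concave potential.*

Few rules pass this test. Call a rule *neutral* if it commutes with permutations of the actions, and *imitative* if $c_i(x)=0$ whenever $x_i=0$.

**Corollary 2.** *Let $n\ge3$ and let $c$ be a neutral sampling rule. If $c$ is imitative or affine, there is no spillover when $\epsilon L<1$, and in the imitative case $E$ is then the set of Nash equilibria. Every other such rule has a spillover for all sufficiently small $\epsilon$.*

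For example, a few conformists with $r\ge3$ do no harm, and neither do a few agents who choose uniformly at random. A sufficiently small minority that contains both kinds, in fixed proportions, falls under Theorems 2 and 3.

For the three types of KKY, no restriction on the size of the minority is needed. Let $\epsilon^*(n,r)$ be the largest $\epsilon$ such that $\epsilon c^+(x)\le x$ for all $x\in\Delta$.

**Theorem 4.** *Let $c=(1-\delta)c^++\delta c^-$, with $r\ge3$, $\delta\in[0,1]$, and $\epsilon\in(0,1)$. The process approaches $E$ in every potential game if and only if either $n=2$, or $\delta=0$ and $\epsilon\le\epsilon^*(n,r)$. In all other cases there is a spillover. Furthermore, $\epsilon^*(n,r)\ge1/n$, and $\epsilon^*(n,r)\to1/n$ as $r\to\infty$.*

In KKY's games with a unique mixed equilibrium, conformists cause cycles and nonconformists suppress them. For a small minority in potential games with three or more actions, it is the nonconformists who cause them. There is no conflict with Theorem 1(b), since $L$ grows with $r$.

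Finally, the failure occurs in KKY's own two-person model as soon as one player is given a third action.

**Theorem 5.** *Let $0<\epsilon<1/2$ and $0<\delta\le1$. Let both populations contain the three types, all with the same sample size $s$, drawn with or without replacement. There is a game (3) such that the following holds in it and in all nearby bimatrix games. For all sufficiently large $s$, and every initial record containing each action at least $s$ times, with positive probability Row's most common action is eventually always action 1, and the share $Y^t$ of column 2 satisfies*

$$\limsup_t Y^t-\liminf_t Y^t\ge(1-2\epsilon)^2 .$$

## 5. MATHEMATICAL ANALYSIS AND THE EMBEDDING OF FLOWS

We first relate the process to its limit system. We then describe the geometry of $w$ when there is no spillover, and finally construct the games of Theorem 2.

The first two lemmas are versions of standard results (Benaïm et al., 2005) and are proved in the Appendix. Let $H$ be a correspondence from $\mathcal X$ to itself with closed graph and nonempty convex values, and consider $\dot x\in H(x)-x$. A solution is *complete* if it is defined in $\mathcal X$ for all real times. A process (1) is *$\zeta$-accurate* if the pair formed by $X^t$ and the conditional mean of $\xi^{t+1}$ is always within $\zeta$ of the graph of $H$.

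For any $\zeta>0$, our process is $\zeta$-accurate for (2) once $s$ is large. This follows by compactness: along states converging to $x$, as $s\to\infty$, best responders put vanishing probability on actions that are suboptimal at $x$.

**Lemma 1.** *Given $\eta,T>0$, there is $\zeta>0$ such that every $\zeta$-accurate process has these properties.*

(a) *Almost surely, every sufficiently late segment of $X(\cdot)$ of length $T$ is uniformly within $\eta$ of a complete solution.*

(b) *If $t$ is large, then given any history up to $t$, with probability at least $1/2$ every later segment of length $T$ is uniformly within $\eta$ of a solution.*

Part (b) yields a *trapping argument*. Let $O$ be open, let $D\subset O$ be compact, and suppose that each solution starting in $O$ visits $D$ at a time in $[1,T]$. Take $\eta$ so small that $O$ contains the closed $2\eta$-neighborhood of $D$. If $X^t$ is within $\eta$ of $D$ at a late time, then with probability at least $1/2$ the whole future path consists of pieces, each within $\eta$ of a solution running from $O$ to $D$.

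**Lemma 2.** *Let $\Lambda\subset Y$ be compact, and let $V$ be continuous on $\mathcal X$, with $V(\Lambda)$ having empty interior. Suppose that along every solution lying in $Y$ during $[0,1]$, $V$ is nondecreasing, and $V(x(1))>V(x(0))$ if $x(0)\notin\Lambda$. If the process approaches $Y$, then it approaches $\Lambda$.*

Define

$$R=\{x\in\Delta:w(x)\ge0\},\qquad g_i^p=\max_jF_j^p-F_i^p,\qquad G(x)=\sum_{p,i}w_i(x^p)\,g_i^p(x).$$

On $R^N$ the function $G$ is nonnegative and vanishes exactly on $E$.

**Lemma 3.** *Let $S=\{x\in\Delta:x\ge a\}$ for some $a\ge0$. Suppose that, for all but finitely many $x\in S\cap R$, $x_i>a_i$ implies $w_i(x)>0$. If the process approaches $(S\cap R)^N$ in a potential game, then it approaches $E$.*

*Proof.* Along solutions, $\dot\Phi=(1-\epsilon)G$. Let $Y=(S\cap R)^N$ and $x\in E\cap Y$. For each $p$, either $x^p$ is exceptional or all actions with $x_i^p>a_i$ earn the same payoff. Hence $x$ is a critical point of $\Phi$ on one of finitely many manifolds, each a product of exceptional points and open faces of $S$. By Sard's theorem $\Phi(E\cap Y)$ has measure zero, and Lemma 2 applies. ∎

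We shall repeatedly use the inequality

$$(1-\epsilon)\,(w(x)-w(y))\cdot(x-y)\ge(1-\epsilon L)\,|x-y|^2 .\tag{4}$$

Let $U_i$ be the space of vectors whose coordinates sum to zero and whose $i$th coordinate is zero.

**Lemma 4.** *Let $\epsilon L<1$. There is no spillover if and only if each $\varphi_i$ equals a constant $a_i$ on the face $b_i=0$. In that case $S=\{x\in\Delta:x\ge a\}$ is a simplex of full dimension, $R=S$, and on $S$ we have $w_i(x)=0$ exactly when $x_i=a_i$. All complete solutions of (2) then lie in $S^N$.*

*Proof.* The derivative $Dw$ is invertible, so $\varphi$ is smooth. Let $b$ be in the relative interior of the face $b_i=0$, and let $x=\varphi(b)$. Then $Dc_i(x)$ vanishes on $U_i$ if and only if $Dw(x)U_i=U_i$, that is, if and only if $D\varphi(b)U_i=U_i$. This proves the equivalence.

Assume there is no spillover. Then $\varphi(e_k)=a+\lambda e_k$ with $\lambda=1-\sum_ia_i$. Applying (4) to two of these points gives $\lambda>0$.

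Suppose that $b$ has support $J$, with $|J|\ge2$ and $i\in J$. The map $\varphi$ sends the face with support $J$ into the affine space $\{\sum_jx_j=1,\ x_j=a_j\text{ for }j\notin J\}$. The two have the same dimension, and the derivative is injective. Hence $b$ does not minimize $\varphi_i$. Nor does $e_i$, since $\lambda>0$. Therefore $\varphi_i(b)\ge a_i$, with equality exactly when $b_i=0$. The image of the interior of $\Delta$ is thus both open and closed in the interior of $S$. It follows that $R=\varphi(\Delta)=S$.

Finally, let $y$ be the point of $S$ nearest to $x^p$. The vector $b^p-w(y)$ has a nonnegative $i$th coordinate whenever $y_i=a_i$, so $(x^p-y)\cdot(b^p-w(y))\le0$. By (4),

$$\tfrac12\tfrac{d}{d\tau}\operatorname{dist}(x^p,S)^2\le-(1-\epsilon L)\operatorname{dist}(x^p,S)^2 .$$

On a complete solution this distance is bounded, so it is zero. ∎

*Proof of Theorem 1.* On the face $x_i=a_i$ of $S$ we have $\epsilon c_i=a_i$, so $a_i\in[0,\epsilon]$. The description of $E$ and part (a) follow from Lemmas 1(a), 3, and 4.

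For (b) we adapt the Lyapunov function that Hofbauer and Sandholm (2009) use for the best response dynamic. Take a complete solution, which lies in $S^N$. At almost every time, $g_i^p=0$ implies $\dot g_i^p=0$. Hence, by contractivity,

$$\sum_{p,i}w_i(x^p)\,\dot g_i^p=\sum_{p,i}\big(w_i(x^p)-b_i^p\big)\dot g_i^p=\frac{\dot x\cdot\dot F}{1-\epsilon}\le0 .$$

Now fix $p$, drop it from the notation, and take $i$ with $g_i>0$. Put $v=b-w(x)$. Then $|v|\le\sqrt2$, $v_i=-w_i$, and

$$\dot w_i=-w_i-\epsilon Dc_i(x)v .$$

Let $y=x+(x_i-a_i)(e_j-e_i)$ for some $j\ne i$. This point lies on the face of $S$ where $c_i$ is constant, so $Dc_i(y)$ vanishes on $U_i$. Since $v-v_i(e_i-e_j)\in U_i$,

$$|Dc_i(x)v|\le|Dc_i(y)v|+L|x-y||v|\le\sqrt2Lw_i+2L(x_i-a_i).$$

Also,

$$w_i\ge(1-\epsilon)w_i=x_i-a_i-\epsilon\big(c_i(x)-c_i(y)\big)\ge0.7\,(x_i-a_i).$$

Thus $\epsilon|Dc_i(x)v|\le0.9\,w_i$ and $\dot w_i\le-w_i/10$. Altogether $\dot G\le-G/10$. As $G$ is bounded and nonnegative, it vanishes on complete solutions. Lemma 1(a) finishes the proof. ∎

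We turn to the construction. Its idea is that best responders control the share of a dominated action through the spillover, while that action's payoff never affects their choice. We can therefore make them track any function of these shares, and then restore concavity by changing only the dominated action's payoff. The form of the potential is borrowed from Boldrin and Montrucchio's (1986) theorem on optimal growth. The finite-time tracking is a sliding mode in the sense of Utkin (1992).

*Proof of Theorem 2(a).* Let the spillover occur at $\bar x$ with $i=n$. Put $\bar b=w(\bar x)$ and $b_{\min}=\min_{j<n}\bar b_j$. Choose a unit vector $\ell\in U_n$ with $\sigma=Dc_n(\bar x)\ell>0$. Let $P$ be the orthogonal projection onto $U_n$, and let $v=e_n-(e_1+\dots+e_{n-1})/(n-1)$.

For a small $\rho>0$, introduce the coordinates

$$u^p=P(x^p-\bar x),\qquad z_p=\frac{x_n^p-\bar x_n}{\epsilon\rho},$$

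so that $x^p=\bar x+u^p+\epsilon\rho z_pv$. When $b_n^p=0$, system (2) reads

$$\rho\dot z_p=c_n(x^p)-c_n(\bar x)-\rho z_p,\qquad \dot u^p=(1-\epsilon)(b^p-\bar b)+\epsilon P\big(c(x^p)-c(\bar x)\big)-u^p.\tag{5}$$

*The target.* The function

$$\Gamma_\rho(\theta,z_p)=\rho^{-1}\big[c_n(\bar x+\rho\theta\ell+\epsilon\rho z_pv)-c_n(\bar x)\big]-z_p$$

extends smoothly to $\rho=0$, where it equals $\sigma\theta-\gamma z_p$ with $\gamma=1-\epsilon Dc_n(\bar x)v$. For small $\rho$, the implicit function theorem gives smooth functions $\theta_p$ on $|z|\le2$ with

$$\Gamma_\rho(\theta_p(z),z_p)=f_p(z).\tag{6}$$

They converge in $C^1$ to $(f_p+\gamma z_p)/\sigma$ as $\rho\to0$. Let $\chi:\mathbb R^N\to[0,1]$ be smooth, equal to 1 on $|z|\le3/2$, and supported in $|z|<2$. Define

$$\Theta^p(z)=\rho\,\chi(z)\,\theta_p(z)\,\ell,\qquad h^p=u^p-\Theta^p(z),\qquad M=\{h=0,\ |z|\le1\}.$$

*The game.* Let

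$$\Phi(x)=-\tfrac12\sum_p|h^p|^2-K\sum_p\Big(x_n^p+\tfrac12(x_n^p)^2\Big).\tag{7}$$

In the affine coordinates $(u^p,x_n^p)$, the Hessian of the first term is bounded on $\mathcal X$, and its $u$-block is $-I$. So for large $K$ the potential is strictly concave on $\mathcal X$, and action $n$ is strictly dominated at every state.

For $j<n$ we have $F_j^p=-h_j^p$, so best responders choose the smallest of these coordinates of $h^p$. Since the coordinates sum to zero,

$$(b^p-\bar b)\cdot h^p\le-b_{\min}\Big(\max_{j<n}h_j^p-\min_{j<n}h_j^p\Big)\le-\frac{b_{\min}}{\sqrt n}\,|h^p|.\tag{8}$$

*Tracking.* By (5),

$$\dot h^p=(1-\epsilon)(b^p-\bar b)+\psi^p(x),\qquad \psi^p=\epsilon P\big(c(x^p)-c(\bar x)\big)-u^p-D\Theta^p(z)\dot z .\tag{9}$$

The derivative $D\Theta^p$ is $O(\rho)$ and vanishes for $|z|\ge2$. Hence $|\psi^p|\le C_1(\max_q|x^q-\bar x|+\rho)$, with $C_1$ independent of $\rho$.

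Put $2\mu=(1-\epsilon)b_{\min}/\sqrt n$, fix $r_0\in(0,\mu/(2C_1)]$, and let $W=\{x:\max_q|x^q-\bar x|\le r_0\}$. Take $\rho\le r_0$ so small that $\{h=0,\ |z|\le2\}$ lies in the interiors of $W$ and $\mathcal X$. By (8) and (9),

$$\tfrac{d}{d\tau}|h^p|\le-\mu\qquad\text{in } W,\text{ whenever } h^p\ne0.\tag{10}$$

A solution starting near $M$ therefore reaches $h=0$ after a short time, while $|z|<3/2$ still holds. From then on $h$ stays zero, and $\dot z=f(z)$ by (5) and (6). The solution enters $M$ in bounded time and does not leave.

*Global attraction.* Let $\epsilon L<1$. By (4) and (8),

$$\tfrac12\tfrac{d}{d\tau}|x^p-\bar x|^2\le(1-\epsilon)(b^p-\bar b)\cdot\Theta^p-(1-\epsilon L)|x^p-\bar x|^2 .$$

The first term on the right is $O(\rho)$. So for small $\rho$ every solution stays in $W$ after a bounded time, and by (10) it has $h=0$ after a further bounded time.

It remains to check that $z\cdot\dot z<0$ when $h=0$ and $|z|\ge1$. Every tangent vector $y$ satisfies $y_n=v\cdot y/|v|^2$. Hence $Dc_n(x)v\le L$ at every state, and $\gamma\ge1-\epsilon L$. On $1\le|z|\le2$, the velocity $\dot z$ converges uniformly to $\chi f-(1-\chi)\gamma z$ as $\rho\to0$, so it points inward for small $\rho$. On $|z|\ge2$ we have $u=0$, and (5) gives $z\cdot\dot z\le-(1-\epsilon L)|z|^2$. ∎

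To obtain Theorem 3 we take $N=2$ and

$$f(z)=(1-4|z|^2)\,z+(-z_2,z_1).\tag{11}$$

Let $C\subset M$ correspond to the circle $|z|=1/2$. The origin corresponds to $x^*=(\bar x,\bar x)$. We must show that sampling error does not stabilize this point or create small attractors around it.

**Lemma 5.** *In the game (7) built from (11), there is a neighborhood $O$ of $x^*$, independent of $s$, such that for all sufficiently large $s$ the process eventually stays in $O$ with probability zero.*

## APPENDIX

**Proof of Lemma 1.** The sums of $(\xi^{k+1}-\mathbb E[\xi^{k+1}\mid\text{past}])/(k+1)$ form a martingale with square-summable increments. It converges almost surely. By Doob's inequality, its oscillation after time $t$ exceeds $\zeta$ with conditional probability $O(1/(\zeta^2t))$.

If either assertion failed for every $\zeta$, we would obtain a sequence of shifted paths, none within $\eta$ of a solution of the stated kind, along which $\zeta$, the step sizes, and the martingale oscillation tend to zero. These paths are uniformly Lipschitz, so a subsequence converges locally uniformly. Because $H$ has closed graph and convex values, the limit is a solution (Aubin and Cellina, 1984, Section 1.4). In case (a) the shifts can be taken so large that the domains exhaust the line, and the limit is complete. This is a contradiction. ∎

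**Proof of Lemma 2.** The solutions on $[0,1]$ form a compact set. By Lemma 1(a), for any $\eta'>0$ and all large $s$, every late unit segment is within $\eta'$ of a solution lying in $Y$.

Fix $\eta>0$. By compactness there is $\alpha>0$ such that $V$ gains at least $4\alpha$ along each such solution starting at distance at least $\eta/2$ from $\Lambda$. Choose finitely many levels $v\notin V(\Lambda)$ that meet every open subinterval of $V(\mathcal X)$ of length $\alpha$. By compactness again, there is $\kappa\in(0,\alpha/2)$ such that, for these levels and solutions in $Y$,

$$V(x(0))\ge v-\kappa\quad\text{implies}\quad V(x(1))\ge v+\kappa .$$

Take $\eta'\le\eta/2$ so that $V$ changes by at most $\kappa$ over distance $\eta'$.

If $V(X(\tau))\ge v$ at a late time, then $V(X(\tau+1))\ge v$, and $V(X)\ge v-2\kappa$ in between. By induction the last bound holds forever. Hence $\limsup V(X)-\liminf V(X)<2\alpha$. But each late visit at distance greater than $\eta$ from $\Lambda$ is followed by a gain of at least $3\alpha$. Such visits must therefore cease. ∎

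**Proof of Theorem 2(b).** By (10), solutions that start close to $A$ reach $M$ at points close to $A$. So $A$ has a neighborhood $O$ whose solutions stay within $\eta/2$ of $A$ and converge to it uniformly. By shrinking $O$, we can also ensure that all their segments of length $T$ lie within $\eta/2$ of solutions in $M$. Apply the trapping argument, with $D\subset O$ a closed neighborhood of $A$. Any sufficiently long record with proportions in $D$ is suitable.

Now let $c$ be a sampling rule and let the record be rich. Since $c_n(\bar x)>0$, some sample leads the minority to action $n$ with positive probability. Each $j<n$ is the unique best response on an open set of states, which contains a possible sample when $s$ is large. Thus every action has positive probability in every period, and $D$ is reached with positive probability at every late time. ∎

**Proof of Lemma 5.** Let $b_s^p(x)$ be the choice distribution of a best responder. It is a polynomial in $x$ and gives no weight to action $n$. In the coordinates $(h,z)$, the exact mean field of (1) is

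$$\dot h^p=(1-\epsilon)(b_s^p-\bar b)+\psi^p,\qquad \dot z=Z(h,z).\tag{A1}$$

Here $\psi$ and $Z$ are smooth and independent of $s$, and $Z(0,z)=f(z)$. Since $y\cdot Df(0)y=|y|^2$, we can choose $O=\{\max_p|h^p|\le r_1,\ |z|\le r_1\}$ inside $W$ and the interior of $\mathcal X$ so that $y\cdot(D_zZ)y\ge|y|^2/2$ on $O$.

*Step 1: complete solutions in $O$ lie in a thin layer.* The map $h$ is Lipschitz and $\mathbb E|\hat X-x|=O(s^{-1/2})$. So (8) holds for $b_s^p$ up to an error $C_2/\sqrt s$, and in $O$

$$\tfrac12\tfrac{d}{d\tau}|h^p|^2\le-\mu|h^p|+C_2/\sqrt s .$$

Every complete solution of (A1) in $O$ therefore lies in

$$O_s=\{x\in O:\max_p|h^p|\le C_2/(\mu\sqrt s)\},$$

which is convex in the coordinates $(h,z)$.

*Step 2: the Jacobian in the layer.* For $k\in U_n$, let $J(k)$ be the first $j<n$ minimizing $k_j$. Write $\langle y,y'\rangle_x=\sum_{q,i}y_i^q\,y_i'^q/x_i^q$. Differentiating the multinomial probabilities in a tangent direction $y$ gives

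$$Db_s^p(x)y=s\,\mathbb E\big[e_{J(h^p(\hat X))}\,\langle y,\hat X-x\rangle_x\big].$$

Let $s\to\infty$ along points $x_s\in O_s$ with $x_s\to x$ and $\sqrt s\,h^p(x_s)\to k$. By the central limit theorem, $\sqrt s(\hat X-x_s)$ converges in law to a tangent vector $\omega$ with density proportional to $\exp(-\langle\omega,\omega\rangle_x/2)$. Jointly, $\sqrt s\,h^p(\hat X)$ converges to $k+Dh^p(x)\omega$. Since $Dh^p(x)$ maps onto $U_n$, this limit has a positive density on $U_n$, and ties have probability zero. Second moments are bounded, so

$$s^{-1/2}Db_s^p(x_s)y\ \to\ \mathbb E\big[e_{J(k+Dh^p(x)\omega)}\langle y,\omega\rangle_x\big]=DQ(k)\,Dh^p(x)y,$$

where $Q(k)=\mathbb E\,e_{J(k+Dh^p(x)\omega)}$. The equality follows by shifting the Gaussian density in the direction $y$ and differentiating.

For nonzero $y\in U_n$, the function $k\mapsto y\cdot e_{J(k)}$ decreases in steps from $\max_{j<n}y_j$ to $\min_{j<n}y_j$ along every line parallel to $y$. Convolution with a positive Gaussian density therefore gives $y\cdot DQ(k)y<0$.

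Every sequence $x_s\in O_s$ has a subsequence of the above kind. Hence there is $\lambda>0$ such that, uniformly on $O_s$ for large $s$,

$$y\cdot(\partial\dot h/\partial h)\,y\le-\lambda\sqrt s\,|y|^2,\qquad \partial\dot h/\partial z=o(\sqrt s).$$

*Step 3: there is at most one complete solution.* Let $(\tilde h,\tilde z)$ be the difference of two solutions in $O_s$, and put $\mathcal Q=|\tilde z|^2-\kappa s^{-1/2}|\tilde h|^2$. Let $C_3$ bound $D_hZ$ on $O$. Averaging the Jacobian along the segment between the two solutions gives

$$\tfrac12\dot{\mathcal Q}\ge\tfrac12|\tilde z|^2+\kappa\lambda|\tilde h|^2-\big(C_3+\kappa\,o(1)\big)|\tilde h||\tilde z|\ge\tfrac14\big(|\tilde z|^2+|\tilde h|^2\big),$$

if we first fix $\kappa$ large and then take $s$ large. In particular $\dot{\mathcal Q}\ge|\mathcal Q|/2$. For two complete solutions $\mathcal Q$ is bounded, so it vanishes identically and the solutions coincide.

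A complete solution in $O$, if there is one, thus equals its own time shifts and is a rest point $x_s^*$. The same inequality holds for the linearization at $x_s^*$. A vector with $\mathcal Q>0$ then grows exponentially, so some eigenvalue has positive real part.

*Step 4: the process avoids this point.* The process is $\zeta$-accurate for (A1) for every $\zeta>0$. By Lemma 1(a), its limit set is almost surely a union of complete solutions. If it stays in $O$, it must therefore converge to $x_s^*$.

We apply Pemantle (1990, Theorem 1). It concerns a stochastic approximation with a smooth mean field, steps of order $1/t$, and bounded martingale noise. It states that convergence to an interior rest point having an eigenvalue with positive real part has probability zero, provided that near this point $\mathbb E[(y\cdot\text{noise})^+\mid\text{past}]$ is bounded away from zero over unit tangent vectors $y$. At $x_s^*$ the choice probabilities equal $x_s^*$, which is interior, so the condition holds. ∎

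**Proof of Theorem 3.** By Theorem 2(a), all complete solutions of (2) lie in $M$. Hence $E=\{x^*\}$ and the process approaches $M$. Lemma 2, with $V=-(1-4|z|^2)^2$, shows that it approaches $\{x^*\}\cup C$. Its steps vanish, so it eventually stays near one of these two sets, and Lemma 5 excludes the first. By Lemma 1(a) with $T=2\pi$, it then passes near every point of $C$ infinitely often.

Now suppose that $c_n$ is nonconstant on the face $x_n=0$. Choose $\bar b$ in the relative interior of that face and a unit vector $\ell\in U_n$ with $Dc_n(\bar b)\ell>0$. Then $c_n(\bar b)>0$. As $\epsilon\to0$, the state $\bar x=\varphi(\bar b)$ tends to $\bar b$, so there is a spillover at $\bar x$ for small $\epsilon$.

In the construction, $b_{\min}$ is now fixed, while $\sigma$, $c_n(\bar x)$, and $1-\epsilon L$ stay bounded away from zero. The function $\Gamma_\rho$ is jointly smooth in $(\epsilon,\bar x,\rho)$. The requirement $x_n^p>0$ on $|z|\le2$ reads $2\rho<c_n(\bar x)$. So a single $\rho$ serves for all small $\epsilon$. On the circle $|z|=1/2$, the values of $(f(z)+\gamma z)/\sigma$ at opposite points differ by at least $1/\sigma\ge1/L$. For small $\rho$, the diameter of $C$ is therefore at least $\rho/(2L)$. ∎

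**Proof of Corollary 2.** If $c$ is imitative and $b_i=0$, the contraction that defines $\varphi(b)$ preserves the face $x_i=0$. So Lemma 4 applies with $a=0$. If $c$ is neutral and affine, then $c_i$ depends on $x_i$ alone, and there is no spillover.

Conversely, suppose there is no spillover along a sequence $\epsilon\to0$. By Lemma 4, the polynomial $c_i$ equals $a_i/\epsilon$ on a relatively open part of the section $x_i=a_i$, hence on all of it. If $a_i=0$ for one such $\epsilon$, neutrality makes $c$ imitative. Otherwise $a_i\in(0,\epsilon]$ takes infinitely many values. The derivatives of $c_i$ along $U_i$ then vanish on infinitely many parallel sections, hence identically. So $c_i=g(x_i)$ for one polynomial $g$. Differentiating $\sum_ig(x_i)=1$ gives $g'(x_1)=g'(x_2)$ on $\Delta$. Since $n\ge3$, $g$ is affine. ∎

Theorem 4 requires two facts about the rules $c^\pm$.

**Proposition 1.** *Let $n,r\ge3$, and let $i,j,k$ be distinct.*

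(1) *If $x_i>0$ and $x_j<x_k$, then $Dc_i^\pm(x)(e_j-e_k)>0$.*

(2) *If $x_i>x_j>0$, then $c_i^+(x)/x_i>c_j^+(x)/x_j$.*

*Proof.* (1) Let $\pi(m)$ be the probability of choosing $i$ when the sample counts are $m$. The derivative equals $r\,\mathbb E\,d(m)$, where $m$ is multinomial with $r-1$ draws and $d(m)=\pi(m+e_j)-\pi(m+e_k)$. Exchanging $m_j$ and $m_k$ reverses the sign of $d$. If $m_j<m_k$, then $m$ is at least as likely as the exchanged vector.

For such $m$ we also have $d(m)\ge0$. Indeed, if $i$ is among the most (least) frequent actions in $m+e_k$, it remains so in $m+e_j$, where it ties with neither $j$ nor $k$. Thus each pair of terms contributes a nonnegative amount. A positive contribution comes from $m=(r-1)e_k$ for $c^-$, and from $m=\lceil(r-1)/2\rceil e_i+\lfloor(r-1)/2\rfloor e_k$ for $c^+$.

(2) Now let $m$ count all $r$ draws, and condition on the counts of the actions other than $i,j$. This fixes $T=m_i+m_j$. Let $A=\max(m_i,m_j)$ and $\bar\pi=x_i/(x_i+x_j)>1/2$. Given $A$, the probability $q_A$ that the choice lies in $\{i,j\}$ is nondecreasing in $A$. If it does lie there, it is $i$ with probability

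$$\pi_A=\frac{x_i^{2A-T}}{x_i^{2A-T}+x_j^{2A-T}},$$

which increases with $A$. Monotone functions of one variable are positively correlated, so

$$\mathbb E[q_A(\pi_A-\bar\pi)]\ge\mathbb Eq_A\cdot(\mathbb E\pi_A-\bar\pi).$$

Here $\mathbb E\pi_A$ is the probability that $i$ wins a majority vote among $T$ independent voters, each favoring it with probability $\bar\pi$, with ties settled by a fair coin. By Condorcet's jury theorem this is at least $\bar\pi$ for $T\ge1$, and greater for $T\ge3$. Also $q_A=0$ if $T=0$, and $q_A=1$ if $T=r$. Averaging gives $c_i^+>\bar\pi\,(c_i^++c_j^+)$, as required. ∎

**Proof of Theorem 4.** A conformist's choice has sample share at least $1/n$. Markov's inequality gives $c_i^+(x)\le nx_i$, so $\epsilon^*\ge1/n$. At a state whose unique largest coordinate $x_i$ is just above $1/n$, we have $c_i^+(x)\to1$ as $r\to\infty$. Hence $\epsilon^*\to1/n$.

*Case (a): $n=2$.* Identify a state with its first coordinate. The polynomial $w_1$ is nonconstant, since $w_1(0)\le0$ and $w_1(1)\ge1$. By Lemma 3 with $a=0$, it suffices to show that the process approaches $R^N$.

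Let $y\notin R$, say $w_1(y)<0$. For some $\kappa>0$ with $y+3\kappa<1$, the velocity $\dot x^p$ is positive and bounded away from zero within $3\kappa$ of $y$, whatever $b^p$ may be. So there is $T$ such that a solution starting at or above $y-2\kappa$ is at least $y+3\kappa$ at time $T$. It never falls below the smaller of its initial value and $y+3\kappa$.

Apply Lemma 1(a) with error $\kappa/4$. If the population is within $\kappa$ of $y$ at a late time, it stays above $y+\kappa$ from $T$ time units later on. Thus a neighborhood of $y$ is eventually avoided. Finitely many such neighborhoods cover the points at distance at least $\eta$ from $R$.

*Case (b): $n\ge3$, $\delta=0$, $\epsilon\le\epsilon^*$.* Here $R=\Delta$. If $w_i(x)=0$ and $x_i>0$, then $x$ minimizes $w_i$. By Proposition 1(1), its other coordinates are all equal. On the segment of such states $w_i$ is a polynomial with $w_i(e_i)=1$, so it has finitely many zeros. Lemma 3 applies with $a=0$.

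*Case (c): $n\ge3$, $\delta=0$, $\epsilon>\epsilon^*$.* Some $w_i$ is negative at an interior state with distinct coordinates. By Proposition 1(2), we may take $x_i$ to be the largest coordinate. Move along the segment toward the barycenter, where $w_i=1/n$. The strict order of the coordinates is preserved on the way. At a point where $w_i=0$, all other $w_j$ are positive by Proposition 1(2). Proposition 1(1) shows that there is a spillover.

*Case (d): $n\ge3$, $\delta>0$.* Choose $b\in\Delta$ with $b_n=0$, all other coordinates positive, and $b_1\ne b_2$. Brouwer's theorem gives $\bar x=(1-\epsilon)b+\epsilon c(\bar x)$. We have $\bar x_n>0$, because $c_n^-$ is positive on the face $x_n=0$. Neutrality gives $\bar x_1\ne\bar x_2$. By Proposition 1(1) there is a spillover.

In cases (c) and (d), apply Theorem 2(b) to (11). With positive probability the process stays near $C$, which is at a positive distance from $E$. ∎

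**Proof of Theorem 5.** Put $\beta=1-\epsilon$ and $\nu=\epsilon\delta$, so that $\beta>1/2>\nu$, and let $\alpha=1-\nu-a$. We first study the following limit inclusion, with all mixtures allowed at ties.

- Row's best responders play 2 if $y>\alpha$ and 1 if $y<\alpha$.
- Column's best responders play 2 if $x_3<0.55\nu$ and 1 if $x_3>0.55\nu$.
- The other types play the most or least common action of their own population.

Let $u=x_2+x_3-\nu$, $d=x_2-x_3$, and $q=u-d=2x_3-\nu$. Column's threshold is $q=\nu/10$. While $|u|,|d|\le1/9$, we have $x_1>7/18>\max(x_2,x_3)$, and so

$$\dot u=\beta b_2-u,\qquad \dot d\in\beta b_2-\nu\operatorname{sgn}d-d,\qquad \operatorname{sgn}0=[-1,1].$$

In particular $\dot q=\nu-q$ when $d>0$. If $q>\nu/10$, then $\dot y\le\epsilon-y$. If $q<\nu/10$, then $\dot y=1-\nu-y$ for $y>1/2$, and $\dot y\ge\beta-1/2$ for $y\le1/2$.

Choose $\kappa>0$ small and then $a>0$ much smaller. The constants in $O(\cdot)$ below depend only on $\epsilon$ and $\delta$. Define

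$$\mathcal O=\{|u|<\kappa,\ |d|<\kappa,\ 2a<1-\nu-y<4a\},\qquad D=\{|u|\le\kappa/2,\ d=0,\ y=1-\nu-3a\}.$$

Every solution starting in $\mathcal O$ passes through four phases.

1. At first $b_2=0$, so $|u|$ and $|d|$ do not increase, and $q<\nu/10$. The share $y$ reaches $\alpha$ after a time between $\ln2$ and $\ln4$. By then $d=0$, since $|d|$ falls at rate at least $\nu$.

2. Now $y>\alpha$ and $b_2=1$. With time measured from the start of this phase, $d=(\beta-\nu)(1-e^{-\tau})$ and $\dot q=\nu-q$. So $q$ reaches $\nu/10$ when $1-e^{-\tau}=1/10+O(\kappa)$. At that moment $u=\beta/10+O(\kappa)$ and $\alpha<y<1-\nu$.

3. Since $d>0$, $q$ keeps rising, and $y$ falls below $\alpha$ within time $O(a)$. After that $b_2=0$ and $\dot u=-u$. The variable $q$ rises while $d>0$ and equals $u$ once $d=0$. So $q>\nu/10$ until $u=\nu/10$, at which point $d=0$. The phase lasts $\ln(\beta/\nu)+O(\kappa)$. Integrating $\dot y\le\epsilon-y$ shows that at its end
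$$1-\nu-y\ge(\beta-\nu)^2/\beta-O(\kappa).$$

4. Now $q=u$ decays below $\nu/10$, and $y$ rises to $1-\nu-3a$. This takes a bounded time, which is at least $\ln(1/a)-O(1)$. On arrival $u=O(a)$, so the solution is in $D$.

Throughout, $|u|,|d|\le1/10+O(\kappa)<1/9$, which justifies the equations used. For small $\kappa$, the range of $y$ during the circuit exceeds $(1-2\epsilon)^2$ by a fixed margin, because $\beta-\nu\ge1-2\epsilon$ and $\beta<1$.

Let $k\to0$ and $s\to\infty$, and perturb the payoffs in (3) by $o(k)$. By the law of large numbers, with or without replacement, every limit of a state and its mean choice lies in the graph of this inclusion. So we can fix $k$ and a neighborhood of the game in which, for all large $s$, the process is accurate enough for the trapping argument.

Finally, a nonconformist chooses action $j$ whenever her sample contains every action except $j$. Each action thus has positive probability in each period, and any neighborhood of $D$ is reached with positive probability at late times. By the trapping argument, with positive probability the process then follows the circuit forever, within any prescribed error. ∎
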